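# The Iteration Complexity of Exact Line Search for Stochastic Shortest Path Problems With One Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods reduce a constrained stochastic shortest path problem (C-SSP) to a sequence of unconstrained ones. A standard exact line search chooses each multiplier by intersecting the Lagrangian lines of a feasible and an infeasible policy. With deterministic transitions, its number of iterations is polynomial in the size of the graph, whatever the costs. We ask whether this survives stochastic transitions.

We consider one constraint, $n$ states, $m$ state-action pairs and exact SSP solves. The search takes $O(m^2n^2\log^2(2/p))$ iterations, where $p$ is the smallest positive transition probability. However, it is not strongly polynomial. On acyclic instances with at most two actions per state and doubly exponentially small $p$, it takes $2^{\Omega(n)}$ iterations, even with bisection safeguards. We then give a variant that uses the values of all states in the solution graphs. It needs $O(m\log(2nH))$ solves for arbitrary costs and probabilities, where $H$ bounds the expected number of steps of the Lagrangian optimal policies.

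*Keywords:* Constrained stochastic shortest path problem, Lagrangian dual, line search, strongly polynomial algorithm

## 1. Introduction

In a stochastic shortest path problem (SSP), an agent whose actions have random outcomes must reach a goal at least expected cost [1]. Often a second quantity has to be kept in check. A warehouse robot, for instance, should deliver quickly while keeping its collision probability below a threshold. The constrained SSP (C-SSP) expresses this as a bound on an expected secondary cost [2].

Hong and Williams [3] compute optimal deterministic policies for C-SSPs in two stages. The first solves the Lagrangian dual by heuristic search on a sequence of SSPs, and the second ranks policies until the duality gap is closed. The anytime behavior relies on the first stage being fast. Its core is an exact line search (Algorithm 8 of [3]), for which they note only finite termination. We ask how many SSPs this search has to solve.

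For deterministic shortest paths, the number is polynomial in the size of the graph. One might expect the same for acyclic SSPs, where each solve is one backward pass. Our main contribution is to refute this and to repair the search. For one constraint and exact SSP solves, we prove the following.

- The search takes a number of iterations polynomial in $n$, $m$ and $\log(1/p)$, for arbitrary real costs and probabilities (Theorem 3.1).
- It takes $2^k$ iterations on an acyclic instance with $5k+3$ states and $\log(1/p)=2^{O(k)}$. Until the last two iterations, its best feasible policy is worse than the optimum by any prescribed constant factor (Theorem 3.3).
- A modified search needs $O(m\log(2nH))$ solves, where $H$ bounds the expected number of steps of the Lagrangian optimal policies (Theorem 4.1). This is $O(m\log 2n)$ for acyclic problems and $O(m\log\frac{2n}{1-\gamma})$ for discount factor $\gamma$.

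### 1.1. Related work

The line search goes back to Fox and Landi [4] and Handler and Zang [5], and is known in network routing as LARAC. Mehlhorn and Ziegelmann [6] gave a weakly polynomial bound for paths. Jüttner [7] proved a strongly polynomial bound for problems whose solutions are 0/1 vectors, following Radzik's analysis of the Newton–Dinkelbach method [8]. That analysis counts sums with small integer coefficients, so it does not cover the real-valued visit counts of a policy.

Dadush et al. [9] accelerated the Newton–Dinkelbach method with a look-ahead step and analyzed it through Bregman divergences. We borrow both ideas. We also borrow Ye's idea of measuring progress by actions that are never used again [10].

Megiddo's parametric search [11], applied to backward induction or to policy iteration, already gives strongly polynomial methods for one constraint in acyclic problems and for a fixed discount factor. However, it simulates the solver symbolically on the whole state space, and with policy iteration it inherits a factor $1/(1-\gamma)$. Heuristic search methods for C-SSPs [3, 12] instead call a solver at numerical multipliers.

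Intersection methods are known to be slow on suitable convex curves that are specified vertex by vertex [13]. The difficulty is to generate such a curve with few states. Our construction sweeps one subnetwork repeatedly with a zigzag input, an idea underlying the lower bound of Allamigeon et al. for interior point methods [14]. A recent preprint [15] shows that Markov decision processes have exponential straight line complexity, which is also an obstruction to interior point methods. It notes that some of those methods are strongly polynomial for a fixed discount factor.

In short, our lower bound differs from these by holding for acyclic problems in which every policy takes at most two steps in expectation. To our knowledge, it is the first superpolynomial lower bound for this line search on Markov decision processes. Our upper bounds need no integrality and use the SSP solver as a black box.

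### 1.2. Organization

Section 2 defines the problem and the line search. Section 3 bounds its number of iterations from above and below. Section 4 presents the modified search, and Section 5 concludes.

## 2. Background

### 2.1. Constrained stochastic shortest path problem

A C-SSP has $n$ non-goal states, $m$ state-action pairs at those states, an initial state $\bar s$, absorbing cost-free goals, transition probabilities $T(s,a,s')$, costs $C_0,C_1\ge0$ and a bound $\Delta$. Let $p$ be the smallest positive transition probability.

Policies are deterministic and stationary. A policy is *proper* if it reaches a goal with probability 1. As in [1], we assume that some policy is proper from every state, and that every improper policy has infinite primary cost from some state. Only proper policies are considered below.

Let $V_i^\pi(s)$ be the expected total $C_i$-cost of $\pi$ from $s$. The problem is to minimize $f(\pi)=V_0^\pi(\bar s)$ subject to $g(\pi)=V_1^\pi(\bar s)-\Delta\le0$. For $\lambda\ge0$, define
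$$V^\pi(s;\lambda)=V_0^\pi(s)+\lambda V_1^\pi(s),\qquad V(s;\lambda)=\min_\pi V^\pi(s;\lambda).$$
The Lagrangian line of $\pi$ is $L(\lambda,\pi)=f(\pi)+\lambda g(\pi)$. The dual function $L(\lambda)=\min_\pi L(\lambda,\pi)$ is concave and piecewise linear.

A *solve* at $\lambda$ returns an exactly optimal policy for the cost $C_0+\lambda C_1$, with ties broken arbitrarily. As with LAO* [16], the policy and its values are returned only on its *domain*, the non-goal states that it can reach.

### 2.2. Exact line search

Algorithm 1 is the search of [3], without the bookkeeping of incumbents. It maximizes $L$ on $[0,\lambda^{\rm UB}]$ and keeps an infeasible policy at the left end of a bracket and a feasible one at the right end. With several constraints, [3] runs it on one coordinate at a time. Our upper bounds apply to each such run, since the frozen multipliers can be folded into $C_0$.

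```
Algorithm 1: Exact-Line-Search
1  λ⁻ ← 0, λ⁺ ← λ^UB; solve at both to obtain π⁻ and π⁺
2  if g(π⁻) ≤ 0 return λ⁻; if g(π⁺) > 0 return λ⁺
3  loop
4      χ ← the multiplier at which L(·,π⁻) and L(·,π⁺) meet
5      solve at χ to obtain π
6      if L(χ) = L(χ,π⁻) return χ
7      if g(π) > 0 then (λ⁻,π⁻) ← (χ,π) else (λ⁺,π⁺) ← (χ,π)
```

Let $\lambda^*$ be the smallest maximizer. If $\pi$ is optimal at $\lambda$, then $g(\pi)>0$ implies $\lambda\le\lambda^*$, and $g(\pi)\le0$ implies $\lambda\ge\lambda^*$. Hence the bracket always contains $\lambda^*$.

**Proposition 2.1.** *Let $F$ be concave, with supporting lines $\ell^-,\ell^+$ at $\lambda^-<\lambda^+$, and let $\lambda^*\in[\lambda^-,\lambda^+]$. Let $\sigma\ge 0$ be the slope of $\ell^--\ell^+$, and let $K^\pm=\ell^\pm(\lambda^*)-F(\lambda^*)\ge0$.*

*(a) $K^+\le\sigma(\lambda^+-\lambda^*)$ and $K^-\le\sigma(\lambda^*-\lambda^-)$.*

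*(b) If the lines meet at $\chi$, then $\sigma(\chi-\lambda^*)=K^+-K^-$.*

*(c) If an endpoint moves strictly toward $\lambda^*$ without passing it, and receives a new supporting line, then $\sigma$, $K^-$ and $K^+$ do not increase.*

*Proof.* The average slope of $F$ on $[\lambda^*,\lambda^+]$ is at most the slope of $\ell^-$. This gives the first part of (a), and the second is symmetric. For (b), evaluate $\ell^+-\ell^-$ at $\lambda^*$. For (c), the new line minus the old one is affine, nonpositive at the new endpoint and nonnegative at the old one. □

### 2.3. Regret

For $\mu\ge0$, the reduced cost of a state-action pair is
$$A_\mu(s,a)=C_0(s,a)+\mu C_1(s,a)+\sum_{s'}T(s,a,s')V(s';\mu)-V(s;\mu).$$
It is nonnegative by the Bellman equation. Let $x_s^\pi(s')$ be the expected number of visits to $s'$ from $s$ under $\pi$. Telescoping gives
$$V^\pi(s;\mu)-V(s;\mu)=\sum_{s'}x_s^\pi(s')\,A_\mu(s',\pi(s')).\tag{1}$$
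For $s=\bar s$, this equals $L(\mu,\pi)-L(\mu)$, which we call the *regret* of $\pi$ at $\mu$.

**Proposition 2.2.** *Let $\Lambda=m\lceil 1+\log_2(n/p^{2n})\rceil$. Suppose that the regrets of a sequence of policies at a common $\mu$ are positive, and each is at most half of the previous one. Then the sequence has length at most $\Lambda$.*

*Proof.* A proper policy visits each reachable state with probability at least $p^n$. From each such state, it reaches a goal within $n$ steps with probability at least $p^n$, so its expected number of steps is at most $np^{-n}$.

By (1), its regret lies in $[p^nA,\;np^{-n}A]$, where $A$ is the largest reduced cost that it uses. There are at most $m$ such intervals, and each contains at most $\Lambda/m$ terms of the sequence. □

## 3. Iteration Bounds for the Exact Line Search

### 3.1. Overview

If one endpoint stays fixed, Algorithm 1 is Newton's method. When the slope drops of $L$ grow rapidly from left to right, each Newton step from the right passes only one breakpoint. Proposition 2.2 limits how long this can last when $p$ is not too small, which leads to the upper bound. For the lower bound, we double the number of such breakpoints by adding five states.

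### 3.2. An upper bound

The regret at $\lambda^*$ need not fall geometrically, because the search can converge for a while toward a wrong point. We handle those stretches by measuring regret at that point instead.

**Theorem 3.1.** *On every C-SSP with one constraint, Algorithm 1 takes $O(\Lambda^2)=O(m^2n^2\log^2(2/p))$ iterations.*

*Proof.* Apply Proposition 2.1 to $F=L$, and index its quantities by the start of iteration $t$. Let $\chi_t$ and $\pi_t$ be the multiplier and policy of that iteration, and put
$$e_t=\ell_t^-(\chi_t)-L(\chi_t),\qquad P_t=\sigma_t(\lambda_t^+-\lambda_t^-),\qquad K_t=\max(K_t^-,K_t^+).$$
Both $P_t$ and $K_t$ are nonincreasing, and $K_t\le P_t$.

We consider only non-final iterations, for which $e_t>0$ and $\chi_t$ is strictly inside the bracket. Call an iteration *right* if it replaces $\pi^+$, and *left* otherwise. In a right iteration $K_t^+>0$, since otherwise (b) gives $\chi_t=\lambda^*$ and $e_t=0$. Likewise, $K_t^->0$ in a left iteration.

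We use three facts. First, the two lines kept after iteration $t$ differ by $e_t$ at $\chi_t$, so
$$h_t:=|\chi_{t+1}-\chi_t|=e_t/\sigma_{t+1}.\tag{2}$$
Second, $L$ lies above the segment joining its values at the endpoints. If $x$ and $y$ are the distances from $\chi_t$ to the endpoints, this gives
$$e_t\le\sigma_t\,xy/(x+y)\le P_t/4.\tag{3}$$
Third, suppose that iterations $t-1$ and $t$ are on the same side. The fixed line minus $L(\cdot,\pi_t)$ has value $e_t+\sigma_{t+1}h_{t-1}$ at $\chi_{t-1}$, and this is at most $e_{t-1}$. We obtain Radzik's inequality [8],
$$e_t/e_{t-1}+\sigma_{t+1}/\sigma_t\le1.\tag{4}$$

*Large iterations.* Call $t$ large if $\sigma_{t+1}\le\frac78\sigma_t$. In a large right iteration, (a) and (b) give
$$K_{t+1}^+\le\sigma_{t+1}(\chi_t-\lambda^*)\le\tfrac78K_t^+.$$
Six of these halve $K^+$. By Proposition 2.2 and symmetry, there are at most $12\Lambda$ large iterations.

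*Turns.* Call $t$ a turn if $t$ and $t+1$ are on different sides. The bracket at time $t+2$ then has endpoints $\chi_t$ and $\chi_{t+1}$. By (2) and (3), $P_{t+2}\le e_t\le P_t/4$. By (b),
$$P_{t+2}\le\sigma_t|\chi_t-\lambda^*|+\sigma_{t+1}|\chi_{t+1}-\lambda^*|\le2K_t.$$
For turns $t<t'<t''$ spaced at least two apart, it follows that
$$K_{t''}\le P_{t'+2}\le P_{t'}/4\le P_{t+2}/4\le K_t/2.$$
So $K$ halves every four turns, and there are at most $4\Lambda$ turns.

*Remaining runs.* The iterations that are not large form at most $16\Lambda+1$ runs of consecutive iterations on one side. Let $t_0,\dots,t_1$ be such a run, say on the right. For $t_0<t\le t_1$, (4) and (2) give $e_t\le e_{t-1}/8$ and $h_t\le h_{t-1}/7$. For these $t$, the regret of $\pi_{t-1}$ at $\mu=\chi_{t_1}$ is
$$r_t=\sigma_t(\chi_t-\mu)+e_{t_1}=\sigma_t(h_t+\dots+h_{t_1-1})+e_{t_1}.$$
Since $e_t\le\sigma_th_t\le\frac87e_t$, we have
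$$e_t\le r_t\le\tfrac87\cdot\tfrac76\,e_t+e_t=\tfrac73e_t.$$
Hence $0<r_{t+1}\le r_t/2$ within the run, and Proposition 2.2 gives $t_1-t_0\le\Lambda$. Adding the counts proves the theorem. □

### 3.3. Doubling a staircase

We describe the hard instances as circuits with inputs $\lambda$ and $1$. A *gate* takes the minimum of at most two expressions, each a positive linear combination of at most two earlier nodes. Gates will become states, and expressions will become actions.

**Definition 3.1.** (Staircase) A *staircase* with $M$ steps is a function
$$\varphi(\lambda)=\sum_{i=1}^M w_i\min(\lambda,\beta_i),$$
with breakpoints $0<\beta_1<\dots<\beta_M$ and slope drops $w_i>0$. It has *ratio* $\rho$ if $\beta_{i+1}\ge\rho\beta_i$ and $w_{i+1}\ge\rho w_i$ for all $i<M$. A circuit computing it is *$B$-bounded* if $M\le B$ and all coefficients, breakpoints and drops lie in $[1/B,B]$.

Circuits are positively homogeneous, so on inputs $(u,v)$ with $v>0$ the circuit outputs $v\,\varphi(u/v)$. We choose concave $u$ and $v$ whose quotient rises through all the breakpoints, falls, and rises through them again. The output then contains two copies of the staircase, with unwanted breakpoints between them. Two further gates isolate the copies, so that they can be weighted separately.

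**Lemma 3.2.** *Let $B\ge8$ and $\rho\le B$. Suppose that a $B$-bounded circuit computes a staircase with $M$ steps and ratio $\rho$. Then a $B^{50}$-bounded circuit with five more gates computes a staircase with $2M$ steps and ratio $\rho/2$.*

*Proof.* Let $a=B^{-10}$ and $\bar w=\sum_iw_i\le B^2$. Add the gates
$$u=\min(\lambda,\;2B+a^3\lambda),\qquad v=\min(1+a\lambda,\;1/a),$$
and feed them to the given circuit in place of $\lambda$ and $1$. Its output becomes
$$\Psi(\lambda)=\sum_iw_i\min(u,\beta_iv).$$
This function is concave and nondecreasing, and $\Psi(0)=0$.

*First copy.* On $[0,2B]$ we have $u=\lambda$ and $v=1+a\lambda$. There $\Psi$ has breakpoints $\beta_i'=\beta_i/(1-a\beta_i)$ with drops $w_i(1-a\beta_i)$. Add the gate
$$\varphi_1=\min\big(\Psi,\;\Psi(\beta_M')\cdot1\big).$$
It equals $\Psi$ up to $\beta_M'$ and is constant afterward. So it is a staircase with these breakpoints and drops, except that the last drop is increased by $a\sum_iw_i\beta_i\le aB^3$.

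*Second copy.* On $[a^{-2},\infty)$ we have $u=2B+a^3\lambda$ and $v=1/a$. There $\Psi$ has breakpoints
$$\beta_i''=a^{-4}(\beta_i-2aB)>a^{-2}$$
with drops $a^3w_i$, and it is constant after $\beta_M''$. Add the gate
$$\varphi_2=\min(\Psi,\;\xi\lambda),\qquad \xi=\Psi(\beta_1'')/\beta_1''=a^3\bar w+2B\bar w/\beta_1''.$$
By concavity and $\Psi(0)=0$, it equals $\xi\lambda$ on $[0,\beta_1'']$ and $\Psi$ afterward. So it is a staircase with breakpoints $\beta_i''$ and drops $a^3w_i$, except that the first drop is increased by $2B\bar w/\beta_1''\le4aB^5\cdot a^3w_1$.

*Joining the copies.* The fifth gate outputs $a^4\varphi_1+\varphi_2$. Up to relative errors of at most $4aB^5\le1/3$, its breakpoints are
$$\beta_1,\dots,\beta_M,\;a^{-4}\beta_1,\dots,a^{-4}\beta_M,$$
and its drops are
$$a^4w_1,\dots,a^4w_M,\;a^3w_1,\dots,a^3w_M.$$
Within each copy, consecutive ratios shrink by a factor of at most 2. At the junction, both ratios are at least $1/(2aB^2)\ge B\ge\rho$.

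Finally, $\Psi(\beta_M')\in[B^{-2},2B^3]$ and $\xi\in[B^{-31},1]$. Hence all coefficients, breakpoints and drops lie in $[B^{-50},B^{50}]$. □

### 3.4. An exponential lower bound

Our bound also covers common safeguards. Call a search *$\kappa$-cautious* if it starts and updates its bracket as Algorithm 1 does, but may try any multiplier in the bracket that is at least $\chi/\kappa$, where $\chi$ is the current intersection. Algorithm 1 is 1-cautious, and every mixture of it with bisection is 2-cautious.

**Theorem 3.3.** *For all integers $k,\kappa\ge1$ and every $\lambda^{\rm UB}>0$, there is an acyclic C-SSP with one constraint, rational data, $5k+3$ non-goal states and at most two actions per state, such that the following hold however ties are broken.*

*(i) Every action reaches the goal with probability at least $1/2$, and $\log(1/p)=2^{O(k)}$ for fixed $\kappa$.*

*(ii) Algorithm 1 takes exactly $2^k$ iterations.*

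*(iii) In every $\kappa$-cautious search, none of the first $2^k-1$ trial multipliers is dual optimal. Every feasible policy found by the end of trial $2^k-2$ costs more than $\kappa$ times the optimum.*

*Proof.* Start from the gate $\min(\lambda,1)$ with $\rho=B_0=2^{k+2}\kappa$, and apply Lemma 3.2 $k$ times. The result is a $B$-bounded circuit with $B=B_0^{50^k}$ and $r=5k+1$ gates. It computes a staircase $\varphi$ with $M=2^k$ steps and ratio $4\kappa$.

*The instance.* Number the gates $1,\dots,r$ topologically, with the output last, and give both inputs the number 0. Make every node a state, and let $\bar s$ be the output. Let $\theta=1/(4B)$.

Each expression of gate $i$ becomes a cost-free action. A term $\alpha X$, where $X$ has number $j$, becomes a transition to $X$ with probability $\alpha\theta^{i-j}\le1/4$. The remaining probability goes to the goal. Thus $p\ge\theta^r/B$, which gives (i).

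Each input has one action, which leads to the goal. Its costs $(C_0,C_1)$ are $(\tau\eta,1)$ for the input $\lambda$ and $(\tau,0)$ for the input $1$. Here $\eta=w_1\beta_1/(2\bar w)\le\beta_1/2$, with $\bar w=\sum_iw_i$, and $\tau>0$ is chosen below. By backward induction, the value of state $i$ is $\theta^i$ times the value of its gate on the inputs $(\tau\eta+\lambda,\tau)$. Therefore
$$V(\bar s;\lambda)=\theta^r\tau\,\varphi(\eta+\lambda/\tau)\qquad\text{for all }\lambda\ge-\tau\eta.$$

Rename $\theta^rw_i$ as $w_i$ and $\tau(\beta_i-\eta)$ as $\beta_i$. The ratio remains at least $4\kappa$, and
$$V(\bar s;\lambda)=c+\sum_iw_i\min(\lambda,\beta_i)\qquad\text{with }0<c\le w_1\beta_1.$$
Choose a rational $\tau$ such that $2\beta_M\le\lambda^{\rm UB}$, and set $\Delta=\sum_iw_i-w_1/2$.

*The search.* The pieces of $L$ are
$$\ell_i(\lambda)=c+\sum_{j\le i}w_j\beta_j+\lambda\Big(\frac{w_1}2-\sum_{j\le i}w_j\Big),\qquad i=0,\dots,M.$$
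The slope of $\ell_0$ is positive and all the others are negative, so $\beta_1$ is the unique maximizer. Away from the breakpoints, all optimal policies have the same line. This includes $\lambda=0$, because the formula for $V$ extends to the left of 0. The search therefore starts with $\ell_0$ and $\ell_M$.

The lines $\ell_0$ and $\ell_i$ meet at
$$z_i=\frac{\sum_{j\le i}w_j\beta_j}{\sum_{j\le i}w_j}.$$
These points increase with $i$, and $z_1=\beta_1$. For $i\ge2$, the weight $w_i$ is more than half of the denominator, so
$$2\kappa\beta_{i-1}\le\beta_i/2<z_i<\beta_i.\tag{5}$$
A solve at $z_i$ therefore returns $\ell_{i-1}$ and fails the stopping test. Algorithm 1 visits $z_M,\dots,z_1$, which proves (ii).

For (iii), suppose that the left line is $\ell_0$ and the intersection is at least $z_i$, where $i\ge2$. By (5), the next trial exceeds $\beta_{i-1}$. The returned line is then a convex combination of lines $\ell_j$ with $j\ge i-1$. It has negative slope and meets $\ell_0$ at $z_{i-1}$ or later. By induction, trial $t$ exceeds $\beta_{M-t}$ for every $t\le M-1$.

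Up to trial $M-2$, every feasible policy found thus has primary cost at least $w_2\beta_2\ge16\kappa^2w_1\beta_1$. A policy with line $\ell_1$ is feasible and costs at most $2w_1\beta_1$. □

By (i), the instance can also be written as a discounted problem with $\gamma=1/2$. Keeping all earlier lines, as column generation does, produces the same points $z_i$. These points are also the Newton–Dinkelbach iterates for the largest root of $L-\ell_0$. The look-ahead of [9], which doubles each step, does not help, because by (5) and $\lambda^{\rm UB}\ge2\beta_M$ every doubled step lands below zero.

The theorem does not cover rules that search on a logarithmic scale. Also, Theorem 3.1 shows that exponentially many iterations of Algorithm 1 require a doubly exponentially small $p$.

## 4. Monitored Line Search

### 4.1. Overview of the algorithm

The lower bound exploits states that are almost invisible in the value at $\bar s$. A solver, however, also returns values for the other states in its solution graph. We use these to choose the multiplier, and use $g$ only to decide which endpoint to replace.

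The search maintains a *monitored set* $R\ni\bar s$, which is the common domain of $\pi^-$ and $\pi^+$. Define
$$W(\lambda)=\sum_{s\in R}V(s;\lambda),\qquad W^\pm(\lambda)=\sum_{s\in R}V^{\pi^\pm}(s;\lambda).$$
A *solve from $R$* is an ordinary solve from a dummy state that moves uniformly into $R$. The returned policy is optimal from every state of its domain, which contains $R$. Hence $W^\pm$ supports $W$ at $\lambda^\pm$.

We use two subroutines.

**Align.** While the domains of $\pi^-$ and $\pi^+$ differ, extend the policy with the smaller domain. To do so, solve at its own multiplier from the larger domain, keep its old actions on its old domain, and use the new actions elsewhere. Finally, set $R$ to the common domain and evaluate both policies.

The two domains are always nested. The old domain is closed under the old actions, so the extended policy is proper and has the same value of $g$. It uses only actions of zero reduced cost, so it is optimal by (1).

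**Probe($\lambda$).** Solve at $\lambda$ from $R$, replace an endpoint as in line 7 of Algorithm 1, and call Align.

```
Algorithm 2: Monitored-Line-Search
1  λ⁻ ← 0;    π⁻ ← solve at λ⁻ from {s̄}
2  λ⁺ ← λ^UB; π⁺ ← solve at λ⁺ from the domain of π⁻
3  if g(π⁻) ≤ 0 return λ⁻; if g(π⁺) > 0 return λ⁺
4  Align
5  loop
6      if W⁻ and W⁺ agree at an endpoint, return that endpoint
7      χ ← the multiplier at which W⁻ and W⁺ meet
8      Probe(χ); let λ° be the endpoint that χ replaced
9      λ′ ← 2χ − λ°; if λ⁻ < λ′ < λ⁺ then Probe(λ′)
```

If line 6 does not return, then $\chi$ lies strictly inside the bracket. Line 9 is a two-sided form of the look-ahead of [9].

### 4.2. Number of solves

Let $H$ bound the expected number of steps from $s$, over all states $s$ and all policies that are optimal from $s$ for some $\lambda\in[0,\lambda^{\rm UB}]$. We may take $H=n$ for acyclic problems and $H=1/(1-\gamma)$ for discounted ones.

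**Theorem 4.1.** *On every C-SSP with one constraint, Algorithm 2 returns a maximizer of $L$ on $[0,\lambda^{\rm UB}]$ after at most $9m(\log_2(nH)+2)$ solves. Here $n$ and $m$ need only count the states of the final monitored set and their actions.*

*Proof.* Line 3 is correct by concavity. If line 6 returns $\lambda$, then $W^-(\lambda)=W^+(\lambda)=W(\lambda)$. Both policies are then optimal at $\lambda$ from every state of $R$, including $\bar s$. Since $g(\pi^-)>0\ge g(\pi^+)$, the multiplier $\lambda$ maximizes $L$.

Call an execution of lines 7–9 a *right round* if $\chi$ replaces $\lambda^+$. Left rounds are symmetric, so we count only right rounds. Apply Proposition 2.1 to $F=W$, with $\lambda^*$ still the smallest maximizer of $L$, and put
$$Q=\sigma(\lambda^+-\lambda^*).$$
Then $K^+\le Q$, and $Q$ does not increase while $R$ is unchanged.

*Progress in one round.* We claim that a right round that leaves $R$ unchanged satisfies
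$$Q_{\rm new}\le\min(K^+,\;Q/2).\tag{6}$$
By Proposition 2.1(b) and (c), $Q_{\rm new}\le\sigma(\chi-\lambda^*)\le K^+$. If $\lambda'\le\lambda^*$, then $\chi-\lambda^*\le(\lambda^\circ-\lambda^*)/2$, and (6) follows.

If $\lambda'>\lambda^*$, then $\lambda'$ is probed and becomes the right endpoint. Its supporting line has slope at least
$$\frac{W(\lambda^\circ)-W(\lambda')}{\lambda^\circ-\lambda'}\;\ge\;\frac{W^+(\lambda^\circ)-W^-(\lambda')}{\lambda^\circ-\lambda'},$$
where $W^\pm$ are the lines at the start of the round. They meet at the midpoint of $[\lambda',\lambda^\circ]$, so the last expression is the average of their slopes. Hence $\sigma$ at least halves, which proves (6).

*Retiring an action.* Let $q=\lfloor\log_2(nH)\rfloor+2$, and divide the right rounds into consecutive blocks of $q$. The set $R$ grows during at most $n-1$ blocks. Consider a complete block during which it does not grow.

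At the start of the block $K^+>0$. Otherwise Proposition 2.1(b) would give $\chi=\lambda^*$, and no further right round could occur. Let $(s,a)$ be a pair used by $\pi^+$ at that time with the largest reduced cost $A=A_{\lambda^*}(s,a)$. Summing (1) over $R$ gives $0<K^+\le nHA$. By (6), at the end of the block,
$$K^+\le Q\le nHA/2^{q-1}<A.$$
In particular, $V^{\pi^+}(s;\lambda^*)-V(s;\lambda^*)<A$.

This difference never increases later, even if $R$ grows. Align leaves it unchanged, and Proposition 2.1(c) applies to $F=V(s;\cdot)$. On the other hand, by (1) it is at least $A$ for any policy that chooses $a$ at $s$. So $\pi^+$ never uses $(s,a)$ again, and there are at most $m$ such blocks.

*Total.* There are fewer than $(m+n)q$ rounds on each side, and each has at most two probes. Each solve inside Align follows a solve that enlarged the larger domain, so there are at most $n-1$ of them. Including the two initial solves, the total is at most $4(m+n)q+n+1\le9mq$. □

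Every trial multiplier is a combination of $\lambda^{\rm UB}$ and intersection points, with integer coefficients of absolute value at most 2. Its encoding length therefore stays polynomial. With backward induction, or with policy iteration at a fixed discount factor [10], Algorithm 2 is thus strongly polynomial.

### 4.3. Dependence on the number of steps

Long cycles can make every state look like the initial state. For this reason, $H$ cannot be dropped from Theorem 4.1.

**Proposition 4.2.** *For every $k\ge1$, there is a cyclic C-SSP with one constraint and $5k+4$ non-goal states on which Algorithm 2 takes at least $2^k-1$ rounds.*

*Proof.* Take the instance of Theorem 3.3 with $\kappa=1$, and write $U^\pi$ for its Lagrangian values. Redirect all transitions into the goal to a new state. Its only action is cost-free, and leads to the goal with probability $\zeta$ and to $\bar s$ otherwise. Replace $\Delta$ by $\Delta/\zeta$. With $U^\pi=0$ at the new state,
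$$V^\pi(s;\lambda)=U^\pi(s;\lambda)+\frac{1-\zeta}{\zeta}\,U^\pi(\bar s;\lambda).$$
Feasibility and optimality from $\bar s$ are unchanged.

As $\zeta\to0$, the line $\frac{\zeta}{|R|}\sum_{s\in R}V^\pi(s;\cdot)$ tends to $U^\pi(\bar s;\cdot)$, uniformly over the finitely many $\pi$ and $R$. So when the endpoint policies have the lines $\ell_0$ and $\ell_i$ in the original instance, the intersection in line 7 tends to $z_i$.

For small $\zeta$ and $i\ge2$, the strict inequalities in (5) therefore hold for this intersection too. The probe returns $\ell_{i-1}$, and the look-ahead point is negative. The search makes one round for each $i=M,\dots,2$. □

## 5. Conclusion

For one constraint and exact solves, the line search in the first stage of [3] takes a number of iterations polynomial in the size of the model and $\log(1/p)$. Unlike its counterpart for deterministic paths, it is not strongly polynomial, even on acyclic problems. Choosing the multiplier from the values of all monitored states, with a look-ahead step, removes the dependence on $p$ for acyclic and discounted problems. It uses only the information that a heuristic search returns.

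Our results are worst-case bounds, and we have not evaluated Algorithm 2 experimentally. Its individual solves may expand more states than solves from $\bar s$ alone.

Two questions remain. One is whether polynomially many solves and arithmetic operations suffice for all cyclic C-SSPs with one constraint, with no dependence on $H$. The other is whether monitoring extends to many constraints with a number of solves polynomial in the number of constraints.
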